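# Sharp Depth Thresholds for Generalization of Activation-Free Hyperbolic Neural Networks at Small Curvature

Claude

*Autonomous unpublished manuscript*

**Abstract.** A generalization bound for a hyperbolic neural network (HNN) can be obtained by comparing it with a Euclidean network, at a cost that vanishes with the curvature parameter $c$. We determine up to which depth $L$ such a comparison is possible, and what replaces it afterwards. We study Möbius linear layers at the origin, without activations, as $c\to0$. Widths are arbitrary, spectral norms are at most $\sigma$, biases have norm at most $\beta\le1$, and all features stay in the unit ball. For $\sigma=1$ and $2\le L\le1/c$, the worst-case distance to an affine map is $\Theta(c\sqrt L)$. The comparison breaks down at depth $(1+o(1))\log(1/c)/(\kappa c)$, where $\kappa=2\beta(1+\beta)/3$. This is the first of an explicit sequence of thresholds. Between consecutive thresholds, the class of networks converges to the set of all polynomial maps between unit balls of degree at most $N$, with $N=3,4,9,12,27,36,\dots$ in turn. For fixed $\sigma>1$, the degree instead doubles every $\log(1/c)/\log\sigma$ layers. Between thresholds, the limiting minimax excess logistic risk in dimension $d$ is $\Theta\big(\binom{d+N}{d}/n\big)$ for large sample size $n$.

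**Keywords:** Hyperbolic neural networks, Curvature, Depth thresholds, Lower bounds, Minimax risk.

## 1 Introduction

Hyperbolic neural networks (HNNs) replace vector operations by their analogues in a space of curvature $-c$ (Ganea et al., 2018). They are often used close to the flat limit. Fan et al. (2025) learn curvatures below $10^{-3}$ on long-tailed data, and Kim et al. (2026) find that several trained vision-language models occupy a nearly Euclidean region.

The generalization bound of Fan et al. (2025, Theorem 8) is built on this limit. It compares one hyperbolic layer with its Euclidean counterpart, applies the bound of Foret et al. (2021), and pays a comparison error $\mathcal E_{l_c}$. For bounded features, the comparison costs $O(c)$. Adding this cost over $L$ non-expansive layers suggests an error of order $cL$ and a breakdown at depth $1/c$. How far this argument can be improved is left open.

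In this paper, we answer the question for activation-free layers at the origin, with spectral norms at most $\sigma$, biases of norm at most $\beta\le1$, and features in the unit ball. The Euclidean counterparts of these networks are affine. We allow the Euclidean weights to be chosen freely, so our lower bounds apply to every comparison with them.

For $\sigma=1$, the estimate $cL$ is far from optimal. Most nonlinear terms cancel along the network, and the largest surviving term is projective and cannot be amplified. The remaining terms are amplified by the Möbius biases, at a rate that we compute exactly. Polynomials of different degrees therefore emerge at different depths.

For this class of networks and $c\to0$, we make four contributions.

- For $\sigma=1$, we show that Jacobians grow at the optimal rate $\kappa c$ per layer, where $\kappa=2\beta(1+\beta)/3$ (Theorem 1).
- For $\sigma=1$ and $2\le L\le1/c$, we show that the optimal comparison error is $\Theta(c\sqrt L)$ (Theorem 2).
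- We identify the limit class between explicit depth thresholds (Theorems 3 and 4). For $\sigma=1$, its degree jumps through $1,3,4,9,12,27,\dots$ at the depths $k\log(1/c)/(2\kappa c)$, $k=2,3,\dots$. For $\sigma>1$, it doubles at the depths $k\log(1/c)/\log\sigma$, $k=1,2,\dots$.
- We determine the limiting minimax logistic risk between thresholds, for large samples and up to absolute constants (Theorem 5). Past the first threshold, no Euclidean comparison has vanishing error (Corollary 1).

## 2 Related Work

### 2.1 Hyperbolic Neural Networks

Ganea et al. (2018) introduce Möbius linear layers and hyperbolic multinomial logistic regression (MLR), and Guo et al. (2022) keep features bounded by clipping. Without Möbius biases, layers at the origin are conjugate to a Euclidean network. Kratsios and Bilokopytov (2020) use this conjugacy to prove universality in the presence of activations. The survey of Alvarado (2026) points out that biases interrupt the conjugacy. For a different hyperbolic architecture, Milanesio et al. (2025) observe that stacking layers adds expressivity without activations. We determine which functions the biases add under norm constraints, and at which depths.

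### 2.2 Curvature, Stability and Generalization

The closest work is that of Fan et al. (2025), which supplies our architecture and the comparison that we study. It also gives Lipschitz estimates for individual hyperbolic operations. Li et al. (2024) use Lipschitz estimates to improve robustness, and Alvarado and Burgos (2026) study the stability of iterated layers. Sarkar (2025) gives curvature-dependent upper bounds for networks on manifolds. Our bounds concern a joint limit of curvature and depth, and come with matching constructions.

### 2.3 Weakly Nonlinear Networks

Hanin and Zlokapa (2024) analyze Bayesian inference, at a physics level of rigor, for networks whose activations differ from the identity by $O(1/L)$. Our results instead cover all weights that obey the constraints. Extracting polynomials from the Taylor expansion of a nonlinearity and then amplifying them is a known technique (Lin et al., 2017; Kidger and Lyons, 2020), which we borrow. Those works permit large weights, whereas for $\sigma=1$ the amplification must come from the geometry. We also use many weak rotations followed by projections, an idea familiar from the quantum Zeno effect (Kwiat et al., 1995).

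## 3 Lipschitz Growth and Derivative Bounds in HNNs

We define the networks in Section 3.1, bound their Jacobians in Section 3.2, and bound higher derivatives in Section 3.3.

### 3.1 Hyperbolic Neural Networks

Write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the operator norm, $\mathbb B^d$ for the closed unit ball, and $\varepsilon=\sqrt c$.

**Hyperbolic operations.** On the Poincaré ball,
$$x\oplus_c y=\frac{(1+2c\langle x,y\rangle+c|y|^2)x+(1-c|x|^2)y}{1+2c\langle x,y\rangle+c^2|x|^2|y|^2},\qquad \operatorname{expm}(u)=\frac{\tanh(\varepsilon|u|)}{\varepsilon|u|}\,u,$$
and $\operatorname{logm}$ is the inverse of $\operatorname{expm}$.

**Networks.** A layer maps $x$ to $\operatorname{expm}(A\operatorname{logm}x)\oplus_c\operatorname{expm}(b)$. In the coordinates $h=\operatorname{logm}x$, a network with input $v$ is
$$h_0=v,\qquad h_l=\Phi^c_{b_l}(A_lh_{l-1}),\qquad \Phi^c_b(u)=\operatorname{logm}(\operatorname{expm}u\oplus_c\operatorname{expm}b).$$

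Fix $d,m\ge1$, $\sigma\ge1$ and $\beta\in(0,1]$. A network is *admissible* if $\|A_l\|\le\sigma$, $|b_l|\le\beta$ and $|h_l|\le1$ for every layer and every input in the unit ball. Let $\mathcal N(c,L)$ be the set of maps $\mathbb B^d\to\mathbb B^m$ computed by admissible networks of depth $L$ and arbitrary widths. This set grows with $L$, because $(A,b)=(I,0)$ gives the identity.

Let $\mathcal P_N$ be the set of polynomial maps $\mathbb B^d\to\mathbb B^m$ of degree at most $N$. Distances between maps are taken in the supremum norm. Put $\kappa=2\beta(1+\beta)/3$. Table 1 defines the remaining quantities.

**Table 1.** Notation in the two regimes.

| Notation | $\sigma=1$ | $\sigma>1$ |
|---|---|---|
| amplitude unit $\eta$ | $\varepsilon$ | $c$ |
| scaled depth of $L$ layers | $\kappa cL/\log(1/\eta)$ | $L\log\sigma/\log(1/\eta)$ |
| degree $N(k)$ | $N(0)=N(1)=1$; for $j\ge1$, $N(2j)=3^j$ and $N(2j+1)=4\cdot3^{j-1}$ | $2^k$ |

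Throughout, $c$ is sufficiently small. Constants in $O(\cdot)$ and $\lesssim$ may depend on $\beta$, $\sigma$, the order of a derivative, and the limiting scaled depth. In constructions they may also depend on the target. They never depend on $c$ or on the hidden widths. All $o(1)$ terms are uniform in the input. By polarization, it suffices to bound derivatives along a single direction.

A *pairing form* is a multilinear map of an odd number of vectors. It pairs all but one of them by inner products and multiplies the remaining vector by the product of the results.

**Lemma 1.** *We have $\Phi^c_b(u)=\Phi^1_{\varepsilon b}(\varepsilon u)/\varepsilon$. Near zero, $\Phi^1_b(u)=\alpha u+\alpha'b$, where $\alpha,\alpha'$ are analytic functions of $(|u|^2,\langle u,b\rangle,|b|^2)$ and $\alpha(\cdot,0,0)=1$. For bounded $u,b$,*
$$\Phi^c_b(u)=\Big(1+\tfrac{4c}3|b|^2+\tfrac{2c}3\langle u,b\rangle+O(c^2)\Big)u+\Big(1-\tfrac{2c}3|u|^2-\tfrac{4c}3\langle u,b\rangle+O(c^2)\Big)b,\tag{1}$$
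*and this expansion may be differentiated in $u$. For $p\ge2$,*
$$D^p\Phi^c_b(u)=\varepsilon^pB_p(b,\cdot,\dots,\cdot)+O(\varepsilon^{p+1}),\tag{2}$$
*where $B_p$ is a fixed linear combination of pairing forms, and $B_p=0$ for odd $p$.*

*Proof.* The scaling identity follows from the definitions. Both $\tanh(r)/r$ and $\operatorname{artanh}(r)/r$ are analytic in $r^2$, and the coefficients of $\oplus_1$ are rational in the inner products. This gives $\alpha$ and $\alpha'$, and $\Phi^1_0(u)=u$ gives $\alpha(\cdot,0,0)=1$.

Up to terms of order five, at $c=1$,
$$\operatorname{expm}u=u-\tfrac13|u|^2u,\qquad \operatorname{logm}x=x+\tfrac13|x|^2x,$$
$$x\oplus_1y=x+y+|y|^2x-(|x|^2+2\langle x,y\rangle)y.$$
Composing these expansions and rescaling gives (1).

Each monomial of $\Phi_b^c(u)-u-b$ contains $b$, has odd total degree $n$, and carries a factor $\varepsilon^{n-1}$. It survives $p$ derivatives in $u$ only if $n\ge p+1$. If $n=p+1$, the derivative is linear in $b$, independent of $u$, and a sum of pairing forms. This gives (2).

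Finally, the coefficients of the series grow at most geometrically. On a ball of radius $R\ge1$, the $p$-th derivative of a monomial of degree $n$ is at most $n^pR^n$ in every dimension. Termwise differentiation therefore gives the stated remainders. ∎

### 3.2 Lipschitz Growth with Depth

We use a norm adapted to the trajectory, a standard device in dynamical systems.

**Theorem 1.** *Let $\sigma=1$. Along any trajectory of an admissible network, the Jacobian of $n$ consecutive layers has norm $\lesssim\exp\big((\kappa c+O(c^2))n\big)$.*

*Proof.* For a state $u$ and a tangent vector $\xi$, define
$$E(u,\xi)=|\xi|^2+\tfrac{2c}3\langle u,\xi\rangle^2.$$

Consider a matrix $A$ with $\|A\|\le1$, and put $R=(I-A^\top A)^{1/2}$. Since $\langle Au,A\xi\rangle=\langle u,\xi\rangle-\langle Ru,R\xi\rangle$ and $|u|\le1$,
$$E(Au,A\xi)-E(u,\xi)\le-|R\xi|^2+\tfrac{4c}3|R\xi||\xi|\le\tfrac49c^2|\xi|^2.$$

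Now let $u'=\Phi^c_b(u)$ and $\xi'=D\Phi^c_b(u)\xi$. Put $k=\frac23(|b|^2+\langle u+b,b\rangle)$. Since $|u'|\le1$, we have $k\le\kappa+O(c)$. Up to errors $O(c^2|\xi|^2)$, (1) gives
$$|\xi'|^2-|\xi|^2=2ck|\xi|^2-\tfrac{4c}3\langle u,\xi\rangle\langle b,\xi\rangle-\tfrac{8c}3\langle b,\xi\rangle^2,$$
$$\tfrac{2c}3\big(\langle u',\xi'\rangle^2-\langle u,\xi\rangle^2\big)=\tfrac{4c}3\langle u,\xi\rangle\langle b,\xi\rangle+\tfrac{2c}3\langle b,\xi\rangle^2.$$
The mixed terms cancel, so each layer multiplies $E$ by at most $1+2\kappa c+O(c^2)$. The claim follows from $|\xi|^2\le E\le2|\xi|^2$. ∎

Lemma 7 below shows that $\kappa$ cannot be decreased.

### 3.3 Higher Derivatives of a Block

Consider $T\le1/c$ layers with $\|A_l\|\le1$ and $|b_l|\le1$, and a trajectory $u_0,\dots,u_T$ with $|u_l|\le4$. Put $R_l=(I-A_l^\top A_l)^{1/2}$. For a sequence of vectors $\xi=(\xi_0,\dots,\xi_T)$, define
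$$\bar\xi_l=A_l\xi_{l-1},\qquad\Delta\xi_l=\xi_l-\bar\xi_l,\qquad\|\xi\|_V=|\xi_0|+\sum_l|\Delta\xi_l|.$$
Note that $\|\xi\|_\infty:=\max_l|\xi_l|\le\|\xi\|_V$. The first lemma shows that terms linear in the biases nearly telescope.

**Lemma 2.** *Every sequence satisfies*
$$\sum_l|R_l\xi_{l-1}|^2\le2\|\xi\|_V^2.\tag{3}$$
*Let $B$ be a pairing form, let $\|\xi^i\|_V\le1$ for $i\le p$, and put $z_l=B(u_l,\xi_l^1,\dots,\xi_l^p)$. Then*
$$\sum_l\big|B(b_l,\bar\xi^1_l,\dots,\bar\xi^p_l)-\Delta z_l\big|\lesssim\sqrt T.\tag{4}$$
*The same holds for the scalar form $B(b,\xi)=\langle b,\xi\rangle$, with $\Delta z_l=z_l-z_{l-1}$.*

*Proof.* The left side of (3) equals
$$|\xi_0|^2-|\xi_T|^2+\sum_l(|\xi_l|^2-|\bar\xi_l|^2)\le|\xi_0|^2+2\|\xi\|_\infty\sum_l|\Delta\xi_l|,$$
which proves (3).

For (4), substitute $b_l=u_l-\bar u_l+O(c)$, which follows from (1). The error contributes $O(cT)=O(1)$. Next, $B(u_l,\bar\xi_l^1,\dots,\bar\xi_l^p)$ differs from $z_l$ by $O(\sum_i|\Delta\xi_l^i|)$, and these differences sum to $O(1)$.

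It remains to compare $B(\bar u_l,\bar\xi_l^1,\dots,\bar\xi_l^p)$ with $A_lz_{l-1}$, or with $z_{l-1}$ in the scalar case. They differ only in their inner products, and
$$\langle A_lx,A_ly\rangle=\langle x,y\rangle-\langle R_lx,R_ly\rangle.$$
Each inner product involves some $\xi^i_{l-1}$, because $u_{l-1}$ occurs only once. The difference is therefore $O(\sum_i|R_l\xi^i_{l-1}|)$. By (3) and Cauchy–Schwarz, it sums to $O(\sqrt T)$. ∎

**Lemma 3.** *Let $\Psi$ be the map computed by these $T$ layers. At $u_0$:*

*(a) $\|D^k\Psi\|\lesssim\varepsilon^{k-1}$ for every $k\ge1$.*

*(b) There is a vector $a$ with $|a|\lesssim c\sqrt T$ such that, for all $x$,*
$$D^2\Psi[x,x]=2\langle a,x\rangle D\Psi[x]+O(c|x|^2).$$

*Proof.* (a) Define
$$\|\xi\|_*=\inf\big\{\|\xi'\|_V+\|\xi''\|_\infty/\varepsilon:\ \xi=\xi'+\xi''\big\},$$
so that $\|\xi\|_\infty\le\|\xi\|_*\le\|\xi\|_V$. Given $f_1,\dots,f_T$, let $\mathcal If$ be the sequence that starts at zero and satisfies $\Delta(\mathcal If)=f$. We claim that
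$$f_l=B(b_l,\bar\xi_l^1,\dots,\bar\xi_l^p)\quad\Longrightarrow\quad\|\mathcal If\|_*\lesssim\varepsilon^{-1}\prod_i\|\xi^i\|_*.\tag{5}$$

To prove this, normalize the $\xi^i$, split each as in the definition of $\|\cdot\|_*$, and expand. A term containing a double-primed factor is $O(\varepsilon)$ at each layer, so it contributes $O(T\varepsilon)=O(1/\varepsilon)$. For the remaining term $f'$, Lemma 2 gives a sequence $z$ with $\|z\|_\infty\lesssim1$ and $\|\mathcal If'-z\|_V\lesssim\sqrt T\le1/\varepsilon$. This proves (5).

Let $\xi^{(k)}_l$ be the $k$-th derivative of $u_l$ with respect to $u_0$ in a fixed unit direction. We show $\|\xi^{(k)}\|_*\lesssim\varepsilon^{k-1}$ by induction. For $k=1$, we have $|\Delta\xi_l^{(1)}|\lesssim c|\xi_{l-1}^{(1)}|$, and hence $\|\xi^{(1)}\|_V\lesssim1$.

For $k\ge2$, we have $\xi_0^{(k)}=0$, and the chain rule gives
$$\Delta\xi_l^{(k)}=O(c|\xi^{(k)}_{l-1}|)+f_l.$$
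Here $f_l$ is a sum of terms $D^p\Phi^c_{b_l}[\bar\xi_l^{(k_1)},\dots,\bar\xi_l^{(k_p)}]$ with $p\ge2$ and $\sum_ik_i=k$. By (2), (5) and the induction hypothesis,
$$\|\mathcal If\|_*\lesssim\sum_{p=2}^k(\varepsilon^{p-1}+T\varepsilon^{p+1})\varepsilon^{k-p}\lesssim\varepsilon^{k-1}.$$
Thus $|\xi_l^{(k)}|\lesssim\varepsilon^{k-1}+c\sum_{j<l}|\xi_j^{(k)}|$, and Gronwall's inequality gives $\|\xi^{(k)}\|_\infty\lesssim\varepsilon^{k-1}$. It follows that $\|\xi^{(k)}-\mathcal If\|_V\lesssim cT\varepsilon^{k-1}$, which completes the induction.

(b) Write $\xi=\xi^{(1)}$ and $\theta=\xi^{(2)}$, and let $J_l=A_l+O(c)$ be the Jacobian of layer $l$. By (1),
$$\theta_l=J_l\theta_{l-1}+\tfrac{4c}3\big(\langle\bar\xi_l,b_l\rangle\bar\xi_l-|\bar\xi_l|^2b_l\big)+O(c^2).$$
Put
$$t_l=\tfrac{4c}3\sum_{j\le l}\langle\bar\xi_j,b_j\rangle,\qquad\hat\theta_l=\theta_l-t_l\xi_l+\tfrac{4c}3|\xi_l|^2u_l.$$
Using $\xi_l=J_l\xi_{l-1}=\bar\xi_l+O(c)$ and $u_l=\bar u_l+b_l+O(c)$, we obtain
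$$\hat\theta_l=J_l\hat\theta_{l-1}-\tfrac{4c}3|R_l\xi_{l-1}|^2\bar u_l+O(c^2).$$
Since $\hat\theta_0=O(c)$, (3) gives $\hat\theta_T=O(c)$. Hence $\theta_T=t_T\xi_T+O(c)$. The number $t_T$ is linear in $\xi_0$, and it is $O(c\sqrt T)$ by the scalar case of (4). Define $a$ by $t_T=2\langle a,\xi_0\rangle$. ∎

**Discussion about assumptions.** Our layer is that of Fan et al. (2025) with a linear feed-forward function and with the tangent point at the origin, where they place it in practice. Omitting activations makes curvature the only source of nonlinearity. The feature bound says that clipping at radius one would never act. By Lemma 1, a feature radius $R\ge\beta$ is equivalent to radius one with curvature parameter $cR^2$ and bias bound $\beta/R$.

## 4 Approximation Error Analyses in HNNs

We first determine the distance to Euclidean networks up to depth $1/c$. We then bound the degree at larger depths.

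### 4.1 Distance to Euclidean Networks

**Theorem 2.** *Let $\sigma=1$. For sufficiently small $c$ and $2\le L\le1/c$,*
$$\sup_{f\in\mathcal N(c,L)}\ \inf_{g\text{ affine}}\|f-g\|_\infty=\Theta(c\sqrt L),$$
*with constants depending only on $\beta$.*

*Proof.* Lemma 3 gives $\|D^2f\|\lesssim c\sqrt L$ on $\mathbb B^d$. Taylor's theorem gives the upper bound.

For the lower bound, let $n=L-1$, $\theta=1/(2\sqrt n)$ and $x_0=v_1/4$. Use $n$ layers with matrix $(x,y)\mapsto(\sqrt{1-\theta^2}\,x,\theta x)$ and bias $(0,\beta/2)$, absorbing the input map into the first matrix. The last layer outputs $f(v)=x_n$, padded with zeros. By (1),
$$x_l=\sqrt{1-\theta^2}\,x_{l-1}\Big(1+\tfrac{c\beta^2}3+\tfrac{c\beta\theta}3x_{l-1}+O(c^2)\Big).\tag{6}$$
By induction, $x_l$ has the sign of $x_0$ and $|x_0|/2\le|x_l|\le2|x_0|$. The second coordinate is at most $3/4+O(c)$ in absolute value, so the network is admissible.

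Taking logarithms in (6) at the inputs $\pm e_1$ gives
$$\log\frac{f(e_1)}{|f(-e_1)|}\ge\frac{c\beta\theta n}{12}-O(c^2n)\gtrsim c\sqrt L.$$
Since $f(0)=0$, we get $f(e_1)+f(-e_1)-2f(0)\gtrsim c\sqrt L$. This expression vanishes for every affine map, which proves the lower bound. ∎

By (6), the Euclidean network with the *same* weights is at distance $\gtrsim cL$ in this example. Refitting the weights is therefore necessary for the rate $c\sqrt L$.

### 4.2 Upper Bound on the Degree

Let $\nu(p)=\min\{k:N(k)\ge p\}$. In both regimes, $N$ is nondecreasing and $N(k)N(k')\le N(k+k')$. Hence $\nu$ is nondecreasing, $\nu(1)=0$, and
$$\nu(pq)\le\nu(p)+\nu(q).\tag{7}$$
Write $X\preceq Y$ if $X\le Y(\log(1/c))^{C}$ for a constant $C$. We need one auxiliary lemma.

**Lemma 4.** *Let $Z_0$ be affine on $\mathbb B^d$, and let $Z_j=\Gamma_j\circ Z_{j-1}$ for $j\le J$, where $J\preceq1$ and the $\Gamma_j$ are smooth. Suppose that along all trajectories:*

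1. *$|Z_j|\preceq1$;*
2. *$\|D^p\Gamma_j\|\preceq\eta^{\nu(p)}$ for each $p\ge2$;*
3. *$\|D\Gamma_j\cdots D\Gamma_{i+1}\|\preceq g^{j-i}$ for $i<j$, where $g\ge1$ and $g^J\le\eta^{-s'}$ for a constant $s'>0$.*

*If $K$ is fixed and $\nu(K)>s'$, then $Z_J$ is within $o(1)$ of a polynomial map of degree less than $K$.*

*Proof.* Put $M_q(i)=\sup_{\mathbb B^d}\|D^qZ_i\|$. Since $K\ge2$, we have $M_K(0)=0$. Suppose that $M_K(i)\le1$ for all $i<j$. None of the constants below depends on $j$.

For $i<j$, condition 1 shows that the Taylor polynomial of $Z_i$ at zero, of degree $K-1$, is $\preceq1$ on every diameter of the ball. Its coefficients on each diameter are then $\preceq1$. Polarization and Taylor's theorem give
$$M_q(i)\preceq1\qquad(q\le K,\ i<j).\tag{8}$$

We now prove, by induction on $q\le K$, that
$$M_q(i)\preceq\eta^{\nu(q)}g^i\qquad(i\le j).\tag{9}$$
Conditions 1 and 3 give the case $q=1$. For $q\ge2$, the chain rule gives $D^qZ_i=D\Gamma_i\,D^qZ_{i-1}+f_i$. Here $f_i$ is a sum of terms
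$$D^p\Gamma_i[D^{q_1}Z_{i-1},\dots,D^{q_p}Z_{i-1}],\qquad p\ge2,\quad q/p\le q_1<q.$$
Apply (9) to the first argument and (8) to the others. By condition 2 and (7), $\|f_i\|\preceq\eta^{\nu(q)}g^i$. Unrolling the recursion gives at most $J$ such terms, and condition 3 then yields (9).

In particular, $M_K(j)\preceq\eta^{\nu(K)-s'}$, so $M_K(j)=o(1)$. This closes the induction on $j$, and Taylor's theorem at $j=J$ proves the lemma. ∎

**Theorem 3.** *Let $c\to0$, and let the scaled depth tend to $s\in(0,\infty)$. Every $f\in\mathcal N(c,L)$ is within $o(1)$ of $\mathcal P_{N(\lfloor s\rfloor)}$, uniformly in $f$.*

*Proof.* Take $K=N(\lfloor s\rfloor)+1$ and $s<s'<\lfloor s\rfloor+1$, so that $\nu(K)>s'$. It suffices to approximate $f$ by a polynomial of degree less than $K$. Multiplying that polynomial by $1-o(1)$ puts its values in the unit ball.

*Case $\sigma>1$.* Apply Lemma 4 to the individual layers, with $g=\sigma(1+O(c))$. Condition 2 follows from (2), since $\lceil p/2\rceil\ge\nu(p)$ for $p\ge2$.

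*Case $\sigma=1$.* Pad the network with identity layers and divide it into $J\lesssim\log(1/c)$ blocks $\Psi_j$ of length $T=\lfloor\tau/c\rfloor$. Here $\tau\le1$ is a small constant. Let $H_j(v)$ be the state after $j$ blocks.

Each layer is $(1+O(c))$-Lipschitz on the ball of radius four. For small $\tau$, a trajectory of block $j$ starting anywhere in the unit ball therefore stays within distance three of the trajectory of $H_{j-1}(0)$. Thus Lemma 3 applies throughout the unit ball.

We remove the projective term by passing to homogeneous coordinates. Let $a_j=O(\varepsilon)$ be the vector of Lemma 3(b) at $H_{j-1}(0)$, and put
$$\Theta_j(x)=(1-\langle a_j,x\rangle)\Psi_j(x).$$
Lemma 3(a) gives $\|D^p\Theta_j\|\lesssim\varepsilon^{p-1}$ for $p\ge3$. Lemma 3(b) gives $\|D^2\Theta_j\|\lesssim\varepsilon^2$ at $H_{j-1}(0)$, and the bound on the third derivative extends this to the unit ball. Hence $\Theta_j$ is an affine map plus a remainder $\Theta_j^\circ$ satisfying
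$$\|D^p\Theta^\circ_j\|\lesssim\varepsilon^{\max(2,p-1)}\qquad(p\ge0).\tag{10}$$

Define functions of the input by $w_0=1$ and
$$w_j=w_{j-1}(1-\langle a_j,H_{j-1}\rangle),\qquad G_j=w_jH_j,\qquad\omega_j=(w_j-1)/\varepsilon.$$
Then $Z_j=(G_j,\omega_j)$ evolves under
$$\Gamma_j(G,\omega)=\big(w\,\Theta_j(G/w),\ \omega-\langle a_j,G\rangle/\varepsilon\big),\qquad w=1+\varepsilon\omega.$$
We check the conditions of Lemma 4. Condition 1 holds because $w_j=1+O(\varepsilon J)$.

The only non-affine part of $\Gamma_j$ is $w\,\Theta_j^\circ(G/w)$. Each derivative in $\omega$ contributes a factor $\varepsilon$. By (10), a derivative of order $i$ in $G$ and $i'$ in $\omega$ is $O(\varepsilon^{i'+\max(2,i-1)})$. Hence $\|D^p\Gamma_j\|\lesssim\varepsilon^{\max(2,p-1)}$ for $p\ge2$. Condition 2 follows, because $N(k)\ge k+1$ for $k\ge2$.

For condition 3, use the coordinates $(G/w,\varepsilon^{-1}\log w)$. This change of coordinates and its inverse have bounded Jacobians along the trajectories. In these coordinates,
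$$D\Gamma_j=\begin{pmatrix}D\Psi_j&0\\O(1)&1\end{pmatrix}.$$
By Theorem 1 and $c^2L\to0$, a product of $j-i$ consecutive such matrices has norm $\lesssim Jg^{j-i}$, where $g=e^{\kappa cT}$. Moreover, $g^J=\varepsilon^{-s+o(1)}$.

Lemma 4 shows that $G_J$ is within $o(1)$ of a polynomial of degree less than $K$. The same holds for $f=G_J/w_J$, since $w_J=1+o(1)$. ∎

## 5 Construction Method

We match Theorem 3 in two steps. We first generate a polynomial at small amplitude, using negligible scaled depth. We then amplify it at the optimal rate.

### 5.1 Generating Polynomials of Small Amplitude

For $\sigma=1$, we first work at curvature parameter one with small inputs. A *gate* is a family of networks $\psi^\mu$, indexed by small $\mu>0$, with the following properties:

- The matrices have norm at most one, the biases have norm at most $\mu$, and the depth is $O(\mu^{-2})$.
- On a fixed complex neighborhood of zero, $\psi^\mu$ is analytic, $\psi^\mu(0)=0$, and $\psi^\mu=\psi+O(\mu)$ for an analytic limit $\psi$.
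- On input $X$, all hidden states are $O(|X|+\mu)$.

Inner products are extended bilinearly to complex vectors. Linear contractions are gates, and compositions of gates are gates.

Suppose two such layers fix zero and compute $X\mapsto X+\mu^2V(X)+O(\mu^3)$ on a complex neighborhood of zero. By the usual error bound for Euler's method, $\lfloor\mu^{-2}\rfloor$ repetitions form a gate. Its limit is the time-one flow of $V$.

**Lemma 5.** *In every input dimension there is a gate of the form*
$$\psi^\mu(X)=\Lambda^\mu(X)\,\big(X,F^\mu(X)\big),\tag{11}$$
*where $\Lambda^\mu=\Lambda+O(\mu)$ is scalar, $\Lambda(0)>0$, and $F^\mu=F+O(\mu)$. For every homogeneous polynomial $q$ of degree three or four, some linear combination of the components of $F$ equals $q(X)+O(|X|^{\deg q+1})$.*

*Proof.* We construct two gates on states $(U,y)$, where $y$ is scalar. Write $O_k$ for terms of order at least $k$.

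*First gate.* Use identity matrices and the biases $(0,\mu)$ and $(0,-\mu)$. In ball coordinates,
$$x\oplus_1b=x+(1-|x|^2)\big(b+|b|^2x-2\langle x,b\rangle b\big)+O(|b|^3),$$
and consequently
$$(x\oplus_1b)\oplus_1(-b)=x+2(1-|x|^2)\big(|b|^2x-\langle x,b\rangle b\big)+O(|b|^3).$$
This map fixes zero. The limiting flow keeps the last ball coordinate fixed and expands the others at rate $2(1-|x|^2)$. Along it, $|x(t)|^2=y^2+e^{4t}|U|^2+O_4$.

Since $\operatorname{expm}$ and $\operatorname{logm}$ multiply vectors by scalars, the limit gate sends $(U,y)$ to a scalar multiple of $(U,\chi y)$, where
$$\chi=\exp\Big(-2\int_0^1(1-|x(t)|^2)\,dt\Big)=e^{-2}\big(1+2y^2+\gamma|U|^2+O_4\big)\tag{12}$$
and $\gamma=(e^4-1)/2$. The scalar is an even function of $(U,y)$ and is positive at zero.

*Second gate.* Apply the isometry $(U,y)\mapsto(U,\sqrt{1-\mu^2}\,y,\mu y)$, add the bias $(0,0,\mu)$, and delete the last coordinate. The result is
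$$\alpha(|U|^2+y^2,\mu^2y,\mu^2)\,\big(U,\sqrt{1-\mu^2}\,y\big).$$
By Lemma 1, the limiting flow is $\dot U=\varphi U$, $\dot y=(\varphi-\frac12)y$, where $\varphi=\frac43+\frac23y+O_2$. Thus $y(t)=e^{5t/6}y+O_2$, and the limit gate multiplies $U$ by
$$e^{4/3}(1+\gamma'y+O_2),\qquad\gamma'>0.\tag{13}$$
For every $\mu$, both gates act on $U$ by an analytic scalar.

*Assembly.* Start from the state $X$. We maintain the form (11), with $F=O_3$ in the limit. Any fixed linear map can be used after scaling it to a contraction, and the scale is absorbed into $\Lambda^\mu$. Put $a=\nabla\log\Lambda(0)$.

For a linear form $\ell$, append the coordinate $y=\Lambda^\mu\ell(X)$ and apply the first gate. Subtract the limiting linear part from the new component of $F^\mu$ and normalize it. By (12), its limit is
$$(1+2\langle a,X\rangle)\big(2\ell(X)^3+\gamma\,\ell(X)|X|^2\big)+O_5.$$
This operation leaves $a$ unchanged, because the scalar in the first gate is even. Performing it with both $\ell$ and $2\ell$ isolates the term in $\ell^3$. Cubes of linear forms span all cubic forms. After finitely many operations, the span of the components of $F$ therefore contains
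$$(1+2\langle a,X\rangle)q(X)+O_5\tag{14}$$
for every cubic form $q$.

Next append $y=\Lambda^\mu X_i$, apply the second gate, and delete $y$. This leaves $F$ unchanged. By (13), it changes $a$ by a nonzero multiple of $e_i$. Generating (14) again and taking differences gives $X_iq(X)+O_5$. Doing this for each $i$ gives all quartic forms.

Finally, the estimates for $\Lambda^\mu$ and $F^\mu$ follow from $\psi^\mu=\psi+O(\mu)$ by Cauchy's estimates and division, on a smaller neighborhood. ∎

**Lemma 6.** *Let $k\in\{2,3\}$ if $\sigma=1$, and $k=1$ if $\sigma>1$. Let $P$ be a polynomial map of degree at most $k+1$ on a unit ball. There are a constant $\lambda>0$ and admissible networks of scaled depth $o(1)$ with output $\lambda\eta^k(P+o(1))$.*

*Proof.* *Case $\sigma=1$.* Put $\mu=\varepsilon(\log(1/c))^{-1/4}$. For a small constant $\delta\le\beta$, one layer maps $v$ to $z=\delta(1,v)+O(c)$. Index the first coordinate by zero.

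Run the gate of Lemma 5 at curvature parameter $c$, with its biases divided by $\varepsilon$. By Lemma 1, its output is
$$\varepsilon^{-1}(\Lambda(0)+o(1))\,\big(X,F^\mu(X)\big),\qquad X=\varepsilon z.$$
The biases have norm at most $\mu/\varepsilon=o(1)$ and the states are $O(\delta+\mu/\varepsilon)$, so the network is admissible. Its depth is $O(\mu^{-2})=o(\log(1/c)/c)$.

Let $p$ be a component of $P$. It suffices to find a linear combination of $X$ and $F^\mu(X)$, with bounded coefficients, that equals $\varepsilon^{k+1}(p(v)+o(1))$. A last contraction then outputs a fixed multiple of these combinations.

For a form $q$ of degree three or four, take the combination in Lemma 5, chosen linearly in $q$, and apply it to $F^\mu$. It has no constant term, and we cancel its linear term exactly using $X$. By Cauchy's estimates, the result is
$$W_q(X)=q(X)+\mu\,(Eq)(X)+O\big(\|q\|(\mu|X|^3+|X|^{\deg q+1})\big).$$
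Here $E$ is a linear map into the quadratic forms, bounded uniformly in $\mu$.

Choose $q$ homogeneous of degree $k+1$ with $q(\delta(1,v))=p(v)$. If $k=2$, then $W_q=\varepsilon^3(p+o(1))$, as required. If $k=3$, then
$$W_q=\varepsilon^4(p+o(1))+\mu\varepsilon^2(Eq)(z),$$
and we must cancel the last term. For a quadratic form $g$, the relation $z_0=\delta+O(c)$ gives
$$W_{X_0g}=\varepsilon^3\Big(\delta g+\frac\mu\varepsilon E(X_0g)\Big)(z)+O(\varepsilon^4\|g\|).$$
Since $\mu/\varepsilon\to0$, the linear equation
$$\delta g+\frac\mu\varepsilon E(X_0g)=-\frac\mu\varepsilon Eq$$
has a solution with $\|g\|=o(1)$. For this solution, $W_q+W_{X_0g}=\varepsilon^4(p+o(1))$.

*Case $\sigma>1$.* Start from $\delta v$, where $\delta=\min(\beta,1/4)$. Let $\ell$ be a linear form of sufficiently small norm. Use the first block of the state to append a coordinate $\ell(v)+O(c)$. Also append a zero coordinate and add a bias $\delta$ along it. In the next layer, delete the $\ell$-coordinate, append another zero coordinate, and add a bias $\delta$ along that one.

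The two biases are orthogonal to the vectors $u,u'$ on which they act. Put $\alpha_0=1+4c\delta^2/3$. By (1), the two bias coordinates end as
$$y=\alpha_0\delta\big(1-\tfrac{2c}3|u|^2\big)+O(c^2),\qquad y'=\delta\big(1-\tfrac{2c}3|u'|^2\big)+O(c^2).$$
Moreover, $|u|^2-|u'|^2=\ell(v)^2-\delta^2+O(c)$. A third layer replaces these two coordinates by
$$\tfrac12(y'-y/\alpha_0)=\tfrac{c\delta}3\big(\ell(v)^2-\delta^2\big)+O(c^2).$$
The older coordinates are multiplied by $1+O(c)$, and all three layers are admissible.

Repeat this for $\ell=0$ and for finitely many forms whose squares span the quadratic forms. Together with $c$ times the first block, the new coordinates yield $c(P+O(c))$ by a bounded linear map. Scaling this map to a contraction finishes the proof. ∎

### 5.2 Amplification

**Lemma 7.** *Suppose admissible networks output $\lambda\eta^k(P+o(1))$, where $\lambda,k>0$ are constants and $\|P\|_\infty<1$. For every $t>k$, further layers of scaled depth at most $t$ turn the output into $P+o(1)$ and keep the networks admissible.*

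*Proof.* For $\sigma>1$, use zero biases and scalar matrices of norm at most $\sigma$ whose product is $(\lambda\eta^k)^{-1}$.

For $\sigma=1$, choose $r\in(0,1)$ with $k/r^2<t$, and $\delta>0$ with $r^2+\delta^2<1$. Append a coordinate $z=0$ to the output $y$. Repeat the layer with matrix $(y,z)\mapsto(y,(1-\beta)z)$ and bias $(0,r\beta)$.

While the state is bounded, (1) gives $z_l=(1-\beta)z_{l-1}+r\beta+O(c)$. Hence
$$z_l=r\big(1-(1-\beta)^l\big)+O(c).$$
Layer $l$ multiplies $y$ by the scalar
$$1+\tfrac{2c}3(r^2\beta^2+r\beta z_l)+O(c^2)=1+r^2\kappa c+O\big(c(1-\beta)^l+c^2\big).$$
For $n=O(\log(1/c)/c)$, the product of the first $n$ scalars is $e^{r^2\kappa cn}(1+o(1))$.

Take $n=\lfloor\log(\delta/(\lambda\varepsilon^k))/(r^2\kappa c)\rfloor$. By induction the state stays in the unit ball, and $y$ reaches $\delta(P+o(1))$. The scaled depth used tends to $k/r^2<t$.

Delete $z$ and repeat the procedure with $r'>0$ such that $r'^2+\|P\|_\infty^2<1$. A further $O(1/c)$ layers, of scaled depth $o(1)$, multiply $y$ by $(1+o(1))/\delta$. Finally, delete $z$ again. ∎

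## 6 Generalization Analyses in HNNs

We combine the two bounds to identify the limit class, and then derive its statistical consequences.

### 6.1 The Limit Class

**Theorem 4.** *Fix $d,m$, $\sigma\ge1$ and $\beta\in(0,1]$. Let $c\to0$, and let the scaled depth tend to a positive non-integer $s$. Then $\mathcal N(c,L)$ converges to $\mathcal P_{N(\lfloor s\rfloor)}$ in Hausdorff distance.*

*Proof.* Put $N=N(\lfloor s\rfloor)$. Theorem 3 gives one direction. For the other, $\mathcal P_N$ is compact, so it suffices to approximate each fixed $P\in\mathcal P_N$ with $\|P\|_\infty<1$. Unused depth is filled with identity layers.

If $N=1$, write $P(v)=Av+b$, where $\|A\|\le1$ and $|b|\le1$. Apply $A$, and add $b$ in $\lceil1/\beta\rceil$ equal parts. Up to $O(c)$, each state is a convex combination of $P(v)$ and $-P(-v)$. The network is therefore admissible and outputs $P+O(c)$.

Otherwise, Table 1 gives a factorization
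$$N=\prod_{i=1}^r(k_i+1),\qquad\sum_{i=1}^rk_i=\lfloor s\rfloor,$$
where $k_i\in\{2,3\}$ if $\sigma=1$, and $k_i=1$ if $\sigma>1$. Write $P=P_r\circ\dots\circ P_1$ with $\deg P_i\le k_i+1$, as follows. For $i<r$, let $P_i\circ\dots\circ P_1$ list small multiples of all monomials of degree at most $\prod_{j\le i}(k_j+1)$. Each monomial needed at the next stage is a product of at most $k_{i+1}+1$ of these. Choose the multiples so that every partial composition has supremum norm below one.

For each $i$, apply Lemma 6 to $P_i$, and then Lemma 7 to $P_i\circ\dots\circ P_1$. The errors remain $o(1)$ by uniform continuity of the $P_i$. The total scaled depth can be made arbitrarily close to $\sum_ik_i<s$. ∎

### 6.2 Minimax Excess Risk

For labels $y\in\{-1,1\}$, we use the hyperbolic MLR score as the log-odds:
$$f(v)=\frac{2|a|}{\varepsilon(1-c|\operatorname{expm}b|^2)}\,\sinh^{-1}\!\left(\frac{2\varepsilon\langle z,a\rangle}{(1-c|z|^2)|a|}\right),\qquad z=(-\operatorname{expm}b)\oplus_c\operatorname{expm}h(v).$$
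Here $h\in\mathcal N(c,L)$ and $|a|,|b|\le1$, with $f=0$ when $a=0$. Let $\mathcal F(c,L)$ be the class of these scores. By Taylor expansion,
$$f(v)=4\langle h(v)-b,a\rangle+O(c).\tag{15}$$

For a distribution $\mathcal D$ on $\mathbb B^d\times\{-1,1\}$, put $\mathcal L_{\mathcal D}(f)=\mathbb E\log(1+e^{-yf(v)})$. The minimax excess risk is
$$\mathcal R_n(\mathcal F)=\inf_{\hat f}\sup_{\mathcal D}\Big(\mathbb E\,\mathcal L_{\mathcal D}(\hat f)-\inf_{f\in\mathcal F}\mathcal L_{\mathcal D}(f)\Big),$$
where $\hat f$ ranges over all learning rules that use $n$ independent examples.

**Theorem 5.** *Under the assumptions of Theorem 4, put $N=N(\lfloor s\rfloor)$ and $M=\binom{d+N}{d}$. There are an absolute constant $C$ and an integer $n_0(d,N)$ such that, for $n\ge n_0(d,N)$,*
$$\frac M{40n}\le\lim_{c\to0}\mathcal R_n(\mathcal F(c,L))\le\frac{CM}n.$$

*Proof.* By Theorem 4 and (15), $\mathcal F(c,L)$ converges to
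$$\mathcal Q=\{4(p-t):\ \deg p\le N,\ \|p\|_\infty\le1,\ |t|\le1\}.$$
The loss is 1-Lipschitz, so the limit exists and equals $\mathcal R_n(\mathcal Q)$. The set $\mathcal Q$ is convex, compact and bounded by eight. It contains a neighborhood of zero in an $M$-dimensional space of polynomials.

For the upper bound we use a leave-one-out argument, as in Gonen and Shalev-Shwartz (2018). Draw $n+1$ examples. Let $\hat f$ minimize their total loss over $\mathcal Q$, and let $f_i$ minimize the loss without example $i$, with symmetric tie-breaking. Let $\Delta_i$ be the loss of $f_i$ minus that of $\hat f$ on example $i$. Let $r_i\in\mathbb R^{n+1}$ list the values of $f_i-\hat f$ on the sample, and let $\Pi$ be the orthogonal projection onto the value vectors of polynomials of degree at most $N$.

The loss is $\gamma_0$-strongly convex on $[-8,8]$ for an absolute constant $\gamma_0>0$. The optimality of $\hat f$ and $f_i$ gives
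$$\tfrac{\gamma_0}2|r_i|^2\le\Delta_i\le|(r_i)_i|\le\sqrt{\Pi_{ii}}\,|r_i|.$$
Hence $\sum_i\Delta_i\le2\operatorname{tr}\Pi/\gamma_0\le2M/\gamma_0$. The expected average training loss of $\hat f$ is at most $\min_{\mathcal Q}\mathcal L_{\mathcal D}$. Averaging over $i$ therefore gives $\mathcal R_n(\mathcal Q)\le2M/(\gamma_0(n+1))$.

For the lower bound we use Assouad's method (Tsybakov, 2009). Choose $M$ points of $\mathbb B^d$ on which interpolation by polynomials of degree at most $N$ is uniquely solvable, and draw $v$ uniformly from them. Assign log-odds $\pm t$ to each point, where $t=\sqrt{M/n}$. For large $n$, we have $t\le1$ and all $2^M$ interpolants belong to $\mathcal Q$.

Changing one sign changes the law of the sample by Kullback–Leibler divergence $(n/M)\,t\tanh(t/2)\le1/2$. By Pinsker's inequality, the total variation distance is at most $1/2$. Averaged over the assignments, every rule thus misses each sign with probability at least $1/4$. A missed sign costs at least $\frac12\tanh^2(t/2)\ge t^2/10$ in conditional excess loss, again by Pinsker's inequality. The excess risk is at least $t^2/40$. ∎

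**Corollary 1.** *Let $L_*=\log(1/c)/(\kappa c)$ if $\sigma=1$, and $L_*=\log(1/c)/\log\sigma$ if $\sigma>1$. Fix $\delta\in(0,1)$ and let $c\to0$.*

*(a) If $L\le(1-\delta)L_*$, then each $f\in\mathcal F(c,L)$ has an affine score $g$ with $\sup_{\mathcal D}|\mathcal L_{\mathcal D}(f)-\mathcal L_{\mathcal D}(g)|=o(1)$, uniformly in $f$.*

*(b) There are a distribution $\mathcal D$ and an absolute constant $\gamma_1>0$ such that, if $L\ge(1+\delta)L_*$ and $c$ is small enough,*
$$\inf_{f\in\mathcal F(c,L)}\mathcal L_{\mathcal D}(f)\le\inf_{g\text{ affine}}\mathcal L_{\mathcal D}(g)-\gamma_1.$$

*Proof.* Part (a) follows from Theorem 3 and (15).

For (b), draw $v$ uniformly from $\{-e_1,0,e_1\}$, with log-odds $v_1^2$. The loss is a coercive function of the three scores, with unique minimizer $(1,0,1)$. Affine scores form a closed subspace that misses this point, so their excess loss is bounded below by a positive constant. By Theorem 4 and monotonicity in $L$, the class $\mathcal F(c,L)$ approximates $v_1^2$ within $o(1)$. ∎

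**Remark.** These results also describe what choosing the curvature does. Let $\sigma=1$, $L\to\infty$ and $c=s\log L/(2\kappa L)$. The scaled depth then tends to $s$. The curvature thus selects a polynomial degree, which changes exactly when $s$ crosses $2,3,4,\dots$. At each crossing, the parameter $M$ in the sample complexity jumps, although $c\to0$ on both sides.

## 7 Conclusion

We have determined how far the Euclidean comparison of Fan et al. (2025) extends for activation-free HNNs at the origin, with bounded weights and features, as $c\to0$. With non-expansive matrices, its optimal error is $\Theta(c\sqrt L)$ for $2\le L\le1/c$, and it fails at depth $(1+o(1))\log(1/c)/(\kappa c)$. Between the later thresholds, the limit class consists of the bounded polynomial maps of an explicit degree, and this degree determines the minimax risk.

We have not described the class exactly at the thresholds, or treated activations and other tangent points. Our constructions also do not show that sharpness-aware training finds these networks. These questions remain open.
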